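# Racing waves as neural integrators: Near-optimal decisions without fine tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits that accumulate evidence by balancing leak against feedback fail when the balance is slightly wrong. Ratchet-like circuits resist such errors by discarding weak inputs, and it has been suggested that every robust mechanism must pay in information. We show that the payment can be made arbitrarily small, for any fixed level of mistuning.

We study rings of rate units that carry two waves, and read the evidence from the time lag between them. The units have steep saturating activation functions and no internal noise, and receive a gated Ornstein–Uhlenbeck input. Every existing weight, threshold and time constant may be wrong by a fixed factor, constant within a trial. For weak stimuli that take a long time $T$ to discriminate, we prove that $O(\log T)$ units track the ideal observer to any prescribed relative precision, with high probability, under every such mistuning. Ungated rings do the same if their units are sign-symmetric. In the same regime, a single ratchet accumulator with a fixed leak falls to chance in the controlled duration task, whatever its robustness limit.

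## 1 Introduction

Difficult perceptual decisions require evidence to be summed for much longer than a neuron's time constant. The standard explanation is that recurrent excitation cancels decay. The longer the decision, the more exact this cancellation must be, which is the fine tuning problem (Seung, 1996).

Koulakov et al. (2002) and Goldman et al. (2003) proposed building integrators from bistable elements. These hold their state despite mistuning, but do not respond to weak inputs. Cain et al. (2011) asked what this costs in a decision task, and found the cost to be small for experimentally constrained parameters. They closed by doubting that any mechanism could be robust without ignoring information.

This leaves a basic question. Fix the precision with which a circuit can be built, and let the task demand ever longer integration. What fraction of the evidence can the circuit still use? We show that the leaky ratchet eventually uses none of it, while a different circuit uses almost all of it.

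In that circuit, two waves race around one ring of neurons. Mistuning changes the lap time by the same amount for both, so their lag persists. This way of storing a number is known in electronics (Yano et al., 2017), and long-lived pairs of fronts are known in neural rings (Horikawa and Kitajima, 2009a). Our contribution is to prove that such rings, driven continuously by noisy evidence, make nearly optimal decisions uniformly over a wide range of parameters.

## 2 Materials and methods

### 2.1 Task and sensory input

Let $W$ be a two-sided Brownian motion, and let the stimulus $\mu(t)$ be deterministic and zero for $t<0$. The input $I$ is the Ornstein–Uhlenbeck (OU) process
$$\tau_I\,dI=-I\,dt+dY,\qquad dY=\mu(t)\,dt+dW,\qquad Y(0)=0,$$
stationary before time $0$. We fix $h>0$ and call the stimulus *weak* if $\int_0^T\mu^2dt\le h^2$. Its onset and time course need not be known to the circuit.

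For constant alternatives $\pm\mu$, the log likelihood ratio is $2\mu Y(t)$. In the *controlled duration* task, the ideal observer reports the sign of $Y(T)$. In the *reaction time* task, it waits until $|Y|$ reaches a threshold. This is the sequential probability ratio test (SPRT; see Bogacz et al., 2006).

### 2.2 The ratchet

We use the single-accumulator form of the model of Cain et al. (2011):
$$\tau_E\dot E=f_R(\beta E+\kappa I),\qquad f_R(u)=u\,\mathbf 1\{|u|>R\},\qquad E(0)=0. \tag{1}$$
Here $R\ge0$ is the robustness limit, $\kappa>0$ the input gain and $\beta<0$ the leak caused by mistuning. We fill in the jumps of $f_R$. The right side is then a nonincreasing graph in $E$, so solutions exist and are unique.

### 2.3 Ring circuits and mistuning

Fix a tolerance $K>1$, as large as desired. The design constants $\delta$, $U$ and $\lambda$ depend only on $K$ and are chosen in Section 3.2.1.

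A ring has $N$ units, indexed modulo $N$, with rates $r_i=\phi_i(x_i)$. Each $\phi_i$ is nondecreasing, equals $0$ on $(-\infty,-\delta]$, and equals $1$ on $[\delta,\infty)$. Its first four derivatives obey a fixed bound, and it is otherwise arbitrary. Put $m=\lfloor N/(4\lambda)\rfloor$.

The *gated ring* consists of bistable units that excite forward and inhibit backward:
$$\tau_i\dot x_i=-x_i-b_i+w_ir_{i-1}+p_ir_i-u_ir_{i+2}+\kappa a_i\gamma_iI. \tag{2}$$
The gate is $\gamma_i=\min(1,\sum_jc_{ij}r_j)$, summed over units $j$ lying between $m/(2\lambda)$ and $2\lambda m$ places behind $i$. Parameters are *admissible* if
$$\tau_i,a_i,b_i\in[1/K,K],\qquad w_i,p_i,c_{ij}\in[2K,2K^3],\qquad u_i\in[U,K^2U].$$
Thus each parameter may lie anywhere within a factor $K$ of a nominal value.

The *symmetric ring* needs no gate:
$$\tau_i\dot x_i=-x_i+w_i(2r_{i-1}-1)+\kappa a_iI. \tag{3}$$
It is admissible if $\tau_i,w_i,a_i\in[1/K,K]$ and $\phi_i(-x)=1-\phi_i(x)$.

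### 2.4 Launch and readout

Wave A starts at unit $m$, and wave B starts simultaneously at unit $0$.

- In the gated ring, $x_0=x_m=-\delta$ and $x_{-1}=x_{m-1}=\delta$ at launch. All other units rest at $-b_i$. Both waves are pulses.
- In the symmetric ring, $x_m=-\delta$ and $x_0=\delta$. The other units have $x_i=w_i$ for $0<i<m$ and $x_i=-w_i$ for $m<i<N$. Wave A turns units on and wave B turns them off.

A wave finishes a lap when it brings its starting unit back to its launch value. Let $D(t)$ be the finishing time of B minus that of A, for the last lap completed by both. Before the first lap, $D=0$.

A *pool* consists of $M$ separately mistuned rings receiving the same input. They are launched at independent times, uniform on $[0,N^2]$. The pool's output is $E=\sum_jo_jD^{(j)}$, with arbitrary weights $o_j\in[1/K,K]$.

### 2.5 Mathematical conventions

The positive constants $c,C,c_1,C_0,\eta$ depend only on $K$, $\tau_I$ and the derivative bound. All ring estimates are uniform over admissible parameters. The symbols $O_P$ and $o_P$ denote bounds in probability. For a single ring, $\zeta$ is the first time that $|D|>c_1N$ or $|\kappa I|>\eta$. It marks the end of the ring's operating range.

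## 3 Results

### 3.1 How much information does robustness cost?

Our main result is that the cost can be made arbitrarily small.

**Theorem 1.** *Fix $K>1$, $h>0$ and $\varepsilon>0$. There are $M$ and $\kappa_0>0$ such that the following holds for all large $T$. Take a pool of $M$ gated rings, or of $M$ symmetric rings, with $N=\lceil C_0\log T\rceil$ and $\kappa=\kappa_0/\sqrt T$. For every admissible choice of parameters there is a constant $G>0$ such that, for every weak stimulus,*
$$\mathbb P\Big(\sup_{t\le T}\big|E(t)/G-Y(t)\big|>\varepsilon\sqrt T\Big)<\varepsilon .$$

The natural scale of $Y$ is $\sqrt T$, so the only substantial effect of mistuning is on the overall gain $G$.

In the controlled duration task the gain is irrelevant. Since $\mathbb P(|Y(T)|\le\varepsilon\sqrt T)<\varepsilon$, the pool and the ideal observer disagree with probability below $2\varepsilon$.

In the reaction time task, put thresholds at $\pm\theta G\sqrt T$ and a deadline at $T$. With probability above $1-\varepsilon$, the decision time lies between those of the SPRTs with thresholds $(\theta\pm\varepsilon)\sqrt T$. Choice and rescaled decision time therefore converge to those of the SPRT as $\varepsilon\to0$. Changing $G$ at a fixed physical threshold only changes which SPRT is performed.

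A single ring already achieves a constant fraction of optimal performance.

**Theorem 2.** *Let $T\to\infty$ along admissible rings and weak stimuli, with $C_0\log T\le N\le\log^2T$ and $\kappa\ge1/T$. Assume $\kappa\sqrt T\to0$ for gated rings, or $\kappa\sqrt T=O(N)$ for symmetric rings. There are constants $G\in[c\kappa,C\kappa]$ and $V\le C$ determined by the ring, and a predictable process $0\le g\le C$, such that*
$$\sup_{t\le T\wedge\zeta}\Big|D(t)/G-\int_0^tg\,dY\Big|=o_P(\sqrt T). \tag{4}$$
*Uniformly in $0\le s\le t\le T$,*
$$\int_s^t(g-1)=o_P(T),\qquad\int_s^t(g-1)^2\le V(t-s)+o_P(T). \tag{5}$$
*In particular, take $\mu=\pm h/\sqrt T$ and thresholds $\pm\theta G\sqrt T$ of size at most $c_1N/2$, with $\theta>0$ fixed. In every limiting law of choice and rescaled decision time, the mean time is at most $1+V$ times that of the SPRT with the same error rate.*

Section 3.2.4 gives an example with 10% scatter in the weights, where $V$ is about $0.01$. The ratchet behaves very differently on the same stimuli.

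**Theorem 3.** *Fix $\beta<0$, $\tau_E>0$ and $h>0$, and let $\mu=\pm h/\sqrt T$ with equal probability. Let the ratchet (1) decide by comparing $E(T)$ with a criterion. Its accuracy tends to $1/2$ as $T\to\infty$, even if $R$, $\kappa$ and the criterion are optimized for each $T$.*

The ideal observer's accuracy here is $\Phi(h)$, with $\Phi$ the standard normal distribution function. The case $R=0$ is the ordinary leaky integrator.

### 3.2 Analysis: Ring integrators and decision performance

#### 3.2.1 Wave propagation: Deterministic analysis

We follow one wave, numbering units along its path without reducing modulo $N$. Put $z_n=x_n$, except for wave B of the symmetric ring, where $z_n=-x_n$. We will show that while the wave approaches and switches unit $n$,
$$\tau_n\dot z_n=-z_n-b+w\,\phi_{n-1}(z_{n-1})+p\,\phi_n(z_n)+\sigma\kappa a_nI. \tag{6}$$
Here $(b,w,p)$ is $(b_n,w_n,p_n)$ in the gated ring and $(w_n,2w_n,0)$ in the symmetric ring. Wave A has $\sigma=1$. Wave B has $\sigma=\sigma_B$, which is $0$ in the gated ring and $-1$ in the symmetric ring.

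Let $\alpha_n$ and $\omega_n$ be the times at which $z_n$ reaches $-\delta$ and $\delta$. The wave has *position* $n$ during $[\alpha_n,\alpha_{n+1})$. Define the *effective switching time* $t_n\in[\alpha_n,\omega_n]$ by
$$\int_{\alpha_n}^{\omega_n}e^{s/\tau_{n+1}}\big[\phi_n(z_n(s))-\mathbf 1\{s>t_n\}\big]\,ds=0. \tag{7}$$
An instantaneous switch at $t_n$ would leave the same trace in the next unit. Finally, let $y_n$ solve $\tau_n\dot y_n=-y_n+a_nI$ with $y_n(0)=0$.

**Lemma 1.** *Let $I$ be continuous and $N$ large. Until time $\zeta$, each wave switches units one at a time, with $d\le t_n-t_{n-1}\le L$ for constants $d,L>0$ depending only on $K$. Moreover,*
$$t_n-t_{n-1}=F_n\big[\sigma\kappa\,y_n(t_{n-1}+\cdot)\big]+O(e^{-cN}). \tag{8}$$
*The functional $F_n$ on $C[0,L]$ is the same for both waves, is $N$-periodic in $n$, and has three bounded derivatives. Its derivative at zero is $y\mapsto-\int_0^Lk_ny$, where $k_n\ge0$ is bounded in $C^1$, vanishes at both endpoints, and has $\int k_n\ge c$.*

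*Put $d_n=F_n[0]$ and $P=d_1+\dots+d_N$. The $k$th finishing time of either wave is*
$$kP+\sum(t_n-t_{n-1}-d_n)+O\big(\kappa\sup|I|+e^{-cN}\big), \tag{9}$$
*where the sum runs over its preceding steps.*

**Proof.** Take $\eta\le1/(4K^2)$ and $\delta\le1/(4K)$. Input terms are then at most $1/(4K)$ in size, and all $x_i$ are bounded. We use induction over switching events, with three hypotheses:

- A leads B by between $m/\lambda$ and $\lambda m$ places.
- Successive onsets $\alpha_n$ of a wave are at least $2d$ apart.
- A gated wave at position $n$ has $r_{n-1}=1$, and its activity is confined to units $n-2,n-1,n$. In the symmetric ring, all units are saturated except at the two wave positions.

*Each unit is met near rest.* Suppose the wave is at most $m/(4\lambda)$ places behind unit $n$. The other wave is then far from $n$.

In the gated ring, if the approaching wave is A, a fully active unit of B lies in the gate's window, so $\gamma_n=1$. If it is B, its own active units are too near to be in the window. Those of A are at least $N-\lambda m\ge3\lambda m$ places behind $n$, so $\gamma_n=0$. This gives (6), which is immediate in the symmetric ring.

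The approach either lasts at least $cN$ or begins at launch with $z_n=-b$. Hence, at $t=\alpha_{n-1}$,
$$z_n(t)=-b+\sigma\kappa y_n(t)+O(e^{-cN}). \tag{10}$$

*Units switch in order.* By (10), $z_n(\alpha_{n-1})\in[-K-1,-1/(2K)]$. Its upward speed is bounded in terms of $K$, so $\alpha_n-\alpha_{n-1}\ge2d$ for some $d=d(K)$.

Once its predecessor has switched, $\dot z_n\ge1/(2K^2)$ as long as $z_n\le\delta$. Taking $\delta\le d/(8K^2)$ gives $\omega_n-\alpha_n\le d/2$. Also $\omega_n-\alpha_{n-1}<L$ for some $L=L(K)$. So transitions do not overlap, and the step bounds hold. Set $\lambda=4L/d$.

In the gated ring, self-excitation keeps unit $n$ fully on until $\alpha_{n+2}$. During $[\omega_n,\omega_n+d]$,
$$\tau_{n-2}\dot x_{n-2}\le-x_{n-2}+4K^3+1-U,$$
starting from $x_{n-2}\le4K^3+1$. For large $U=U(K)$, this turns unit $n-2$ off before $\alpha_{n+1}$. An inactive unit with an inactive predecessor stays off, because its velocity at $-\delta$ is negative. In the symmetric ring, a switched unit likewise stays saturated until the other wave arrives. This preserves the last two hypotheses.

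*The step map.* For $y\in C[0,L]$, solve
$$\tau_n\dot v=-v+w-b+p\,\phi_n(v+y),\qquad v(0)=-b,$$
and define
$$F_n[y]=\tau_{n+1}\log\Big(1+\frac1{\tau_{n+1}}\int_0^Le^{u/\tau_{n+1}}\big[1-\phi_n(v(u)+y(u))\big]\,du\Big).$$

Equation (6) is linear in $z_n$ throughout the preceding transition. By (7), replacing that transition with a jump at $t_{n-1}$ does not change $z_n$ after $\omega_{n-1}$. By (10), during its own transition $z_n(t_{n-1}+u)=v(u)+y(u)$, with
$$y(u)=\sigma\kappa y_n(t_{n-1}+u)+O(e^{-cN})\,e^{-u/\tau_n}.$$
Equation (7) for unit $n$ now says $t_n-t_{n-1}=F_n[y]$. Smooth dependence of differential equations on their forcing bounds the first three derivatives of $F_n$, and (8) follows.

Linearizing at $y=0$ shows that $k_n$ equals $\phi_n'(v)$ times a positive factor bounded in $C^1$. To bound its integral, take $y$ constant. The time for $v+y$ to reach a level $x\in[-\delta,\delta]$ is
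$$\vartheta(x)=\tau_n\int_{y-b}^x\frac{dz}{w-b+y-z+p\,\phi_n(z)},$$
so $\partial_y\vartheta\le-\tau_n/w$. Since $e^{F_n/\tau_{n+1}}=\int e^{\vartheta(x)/\tau_{n+1}}\phi_n'(x)\,dx$, we get $\int k_n\ge\tau_n/w$.

Onsets are transversal crossings. Thus $\alpha_n-t_{n-1}$ equals an $N$-periodic constant, up to the error in (9). The launch state reproduces an onset, so these constants cancel over whole laps, giving (9).

*The waves stay apart.* Define nominal times by $s_0=0$ and $s_n-s_{n-1}=d_n$. Since the last lap completed by both, each wave has taken at most $2N$ steps, each within $C\eta+O(e^{-cN})$ of nominal. Their positions therefore satisfy
$$s_{n_A}-s_{n_B}=s_m+D+O(N\eta+1).$$
For small $c_1$ and $\eta$, this lies in $[md/2,\,2mL]$ before $\zeta$. Then $n_A-n_B\in[2m/\lambda,\,\lambda m/2]$, strictly inside the assumed range. This closes the induction. ∎

*Summary:* Without input, both waves add up the same $N$ delays on each lap. Their lag drifts only at a rate exponentially small in $N$, whatever the delays are.

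#### 3.2.2 One ring: Stochastic analysis

We now prove Theorem 2. There are two difficulties. The waves sample the input at times that depend on the input, and nonlinear terms could turn noise into a spurious drift.

It suffices to prove (4) and (5) for $\mu=0$. By Girsanov's theorem and the Cauchy–Schwarz inequality, any event $\mathcal A$ determined by time $T$ satisfies
$$\mathbb P_\mu(\mathcal A)\le e^{h^2/2}\,\mathbb P_0(\mathcal A)^{1/2}. \tag{11}$$
So assume $Y=W$.

*Preliminaries.* Write $\mathcal L$ for any bound of the form $C\log^CT$. Then $\kappa\le\mathcal L/\sqrt T$. Choose $C_0$ so that $e^{-cN}\le T^{-3}\le\kappa^3$, and put $J=\lceil\log^2T\rceil$. Let
$$I_*=\sup_{t\le CT}\frac{|I(t)|}{1+\max(-t,0)}.$$
Gaussian tail bounds on unit intervals give $\mathbb EI_*^4\le\mathcal L$ and $\mathbb P(I_*>\log T)\to0$. Pathwise error bounds below are made on $\{I_*\le\log T\}$.

The first $2J$ steps contribute $O(\kappa\mathcal L)$ to (9), and we discard them. We may then replace $y_n$ by its stationary version, at a cost of $O(\mathcal Le^{-cJ})$ per step.

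After $\zeta$, continue the sequence artificially by $t_n=t_{n-1}+d_n$. Each $t_n$ is known by time $t_{n-1}+L$. By induction, every $t_n+L$ is a stopping time.

*Expansion of a step.* Define the stationary processes
$$\ell_n(t)=\int_0^Lk_n(u)\,y_n(t+u)\,du,\qquad q_n(t)=\tfrac12F_n''[0]\big(y_n(t+\cdot),y_n(t+\cdot)\big).$$
Both $y_n$ and $\dot y_n$ are $O(I_*)$. Hence so are $\ell_n$, $\ell_n'$ and $\ell_n''$, the last by integration by parts. Likewise $q_n$ and its Lipschitz constant are $O(I_*^2)$. For steps completed before $\zeta$, Lemma 1 gives
$$t_n-t_{n-1}-d_n=-\sigma\kappa\,\ell_n(t_{n-1})+\sigma^2\kappa^2q_n(t_{n-1})+O(\kappa^3\mathcal L). \tag{12}$$

We predict $t_{n-1}$ from $J$ steps earlier, setting
$$\hat t_n=t_{n-1-J}+s_{n-1}-s_{n-1-J},\qquad S_n=t_{n-1-J}+L.$$
The difference $\hat t_n-S_n$ is deterministic and of order $J$. Summing (12) over the intervening steps gives
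$$t_{n-1}-\hat t_n=-\sigma\kappa\sum_{j=n-J}^{n-1}\ell_j(\hat t_n-s_{n-1}+s_{j-1})+O(\kappa^2\mathcal L).$$
Substituting back into (12),
$$t_n-t_{n-1}-d_n=-\sigma\kappa\,\ell_n(\hat t_n)+\sigma^2\kappa^2Q_n(\hat t_n)+O(\kappa^3\mathcal L), \tag{13}$$
where
$$Q_n(t)=q_n(t)+\ell_n'(t)\sum_{j=n-J}^{n-1}\ell_j(t-s_{n-1}+s_{j-1}).$$
Over $O(T)$ steps, the remainders total $O(\kappa\mathcal L)$.

*The quadratic term.* Let $\bar Q_n=\mathbb EQ_n(0)$. It is $N$-periodic and is the same for both waves. Also $|\bar Q_n|\le C$, because the covariance in the $j$th summand is $O(e^{-c(n-j)})$.

By the strong Markov property at $S_n$, each factor in $Q_n(\hat t_n)$ splits into a part known at $S_n$ and an independent centered Gaussian part. The law of the Gaussian part does not depend on the past. Every product contains a factor built from $y_n$ near $\hat t_n$, whose known part is $O(I_*e^{-cJ})$. The same splitting applies at deterministic times, so
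$$\mathbb E\big[Q_n(\hat t_n)\mid\mathcal F_{S_n}\big]=\bar Q_n+O\big(J(1+I_*^2)e^{-cJ}\big).$$

Moreover, $Q_n(\hat t_n)$ is known by time $S_{n+J'}$, where $J'=\lceil\lambda J\rceil$. After conditional centering, each residue class modulo $J'$ is therefore a martingale difference sequence, with second moments at most $\mathcal L$. Doob's inequality bounds the largest partial sum of $Q_n(\hat t_n)-\bar Q_n$ by $O_P(\mathcal L\sqrt T)$. Its contribution to (9) is $O_P(\kappa\mathcal L)$.

*The linear term.* Write $\ell_n(t)=\int H_n(s-t)\,dW(s)$. The kernel $H_n$ is $a_nk_n$ convolved with two time-reversed exponential densities. It is nonnegative, vanishes for $s>L$, and satisfies
$$|H_n(s)|+|H_n'(s)|\le Ce^{cs},\qquad\int H_n\ge c.$$
The part of $\ell_n(\hat t_n)$ due to noise before $S_n$ is $O(I_*e^{-cJ})$. Define
$$\Gamma(s)=\sum_nH_n(s-\hat t_n)\,\mathbf 1\{s>S_n\}.$$
This process is predictable. It is bounded because $\hat t_{n+1}-\hat t_n\ge d/2$ for small $\eta$.

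At any time, only $O(J)$ of its summands have begun but not finished. By the exponential martingale inequality, the running stochastic integral of each stays below $\log T$ in size, except with probability $2e^{-c\log^2T}$. A union bound gives, uniformly in $t\le T$,
$$\sum_{t_n\le t}\ell_n(\hat t_n)=\int_0^t\Gamma\,dW+O_P(\mathcal L).$$
Both sides change by only $O_P(\mathcal L)$ over intervals of length $O(N)$.

*The lag.* Insert these estimates into (9) and subtract the two waves. If both have completed $k$ laps at time $t\le T\wedge\zeta$, then
$$D(t)=\kappa\int_0^t(\Gamma^A-\sigma_B\Gamma^B)\,dW+(\sigma_B^2-1)\,\kappa^2k\sum_{n=1}^N\bar Q_n+O_P(\kappa\mathcal L). \tag{14}$$
The middle term is the spurious drift. It vanishes in the symmetric ring. In the gated ring it is $O(\kappa^2T)=o(\kappa\sqrt T)$.

Let $Z(s)=\sum_{n\in\mathbb Z}H_n(s-s_{n-1})$. This function is bounded, Lipschitz and $P$-periodic, with mean $\bar Z\in[c,C]$. Set
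$$G=(1-\sigma_B)\kappa\bar Z,\qquad g=\frac{\Gamma^A-\sigma_B\Gamma^B}{(1-\sigma_B)\bar Z},\qquad V=\frac1P\int_0^P\Big(\frac Z{\bar Z}-1\Big)^2. \tag{15}$$
Then (14) gives (4).

For (5), consider any interval of length $P$ after time $CJ$. By (12), all predictions contributing to $\Gamma$ there satisfy $\hat t_n=s_{n-1}+\psi+O(\kappa\mathcal L)$, with a common random shift $\psi$. Hence
$$\Gamma(s)=Z(s-\psi)+O(\kappa\mathcal L) \tag{16}$$
on that interval. Up to $o(1)$, $g$ is thus a shift of $Z/\bar Z$ or an average of two such shifts. Integrating period by period, and using convexity of the square, proves (5).

*Reaction times.* Take $\mu=h/\sqrt T$, the other sign being identical. The argument above applies on every fixed multiple of the horizon. Because $g$ is bounded, the processes $T^{-1/2}\int_0^{Tu}g\,dY$ are tight. By (5), each limit $X(u)$ equals $hu$ plus a continuous martingale whose quadratic variation grows at a rate in $[1,1+V]$.

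The lower bound makes the time and side of exit from $(-\theta,\theta)$ almost surely continuous functions of the path. By (4), they give the limiting decision time and choice. The upper bound makes $\exp(-2hX/(1+V))$ a supermartingale. If $\mathrm{Err}$ is the error rate, optional stopping gives $\mathrm{Err}\le(1+e^{2h\theta/(1+V)})^{-1}$. The mean exit time is then
$$\frac{\theta(1-2\,\mathrm{Err})}h\le(1+V)\,\frac{1-2\,\mathrm{Err}}{2h^2}\log\frac{1-\mathrm{Err}}{\mathrm{Err}}.$$
The factor multiplying $1+V$ is the mean time of the SPRT with that error rate. ∎

*Summary:* A ring does not discount old evidence. Its only leading-order loss comes from weighting the input unevenly during each lap.

#### 3.2.3 Pooling rings

We now prove Theorem 1 by averaging out this uneven weighting. First fix $M$, take $\mu=0$, and let $\kappa\sqrt T\to0$ with $\kappa\ge1/T$.

The partial sums of (13) are uniformly $O_P(\kappa\sqrt T+\kappa^2T)=o_P(1)$. Thus $\zeta>T$ with probability tending to one, and the shift $\psi$ in (16) stays within $o_P(1)$ of a deterministic constant. For ring $j$, launched at time $T_j$,
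$$g_j(t)=\bar g_j(t-T_j)+o_P(1)$$
uniformly on $[N^2+CJ,T]$. Here $\bar g_j$ is deterministic, bounded and periodic, with mean one and period $O(N)$.

Put $G=\sum_jo_jG_j$ and $\pi_j=o_jG_j/G\le C/M$. By (4), bounded convergence and Doob's inequality,
$$E(t)/G-Y(t)=\int_0^t\sum_j\pi_j\big[\bar g_j(s-T_j)-1\big]\,dW(s)+o_P(\sqrt T)$$
uniformly in $t\le T$. The bracketed terms are independent and bounded. Each has mean $O(1/N)$, since $T_j$ is uniform on an interval of length $N^2$. The integrand therefore has mean square at most $C/M+C/N^2$.

Doob's inequality and (11) now give, for every weak stimulus,
$$\mathbb P_\mu\Big(\sup_{t\le T}|E/G-Y|>\varepsilon\sqrt T\Big)\le\frac{Ce^{h^2/2}}{\varepsilon\sqrt M}+o(1).$$
Choose $M$ to make the first term less than $\varepsilon/2$.

It remains to obtain a fixed $\kappa_0$. If the theorem failed for every $\kappa_0=1/i$, we could choose a counterexample for each $i$ with horizon at least $i^2$. Along this sequence $\kappa\ge1/T$ and $\kappa\sqrt T\to0$, contradicting the last bound. ∎

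#### 3.2.4 The size of the loss in one ring

The constant $V$ in (15) can be evaluated for a symmetric ring with $\tau_i=\tau_I=\tau$, in the steep limit $\delta\to0$. Every step then lasts $\tau\log2$, and $k_n$ becomes a point mass of weight $\tau/w_n$.

Let $\hat c_k$ be the discrete Fourier coefficients of the ratios $a_n/w_n$, extended periodically in $k$. Parseval's identity gives
$$V=\sum_{k\ne0}\frac{|\hat c_k/\hat c_0|^2}{\big[1+(2\pi k/(N\log2))^2\big]^2}.$$
Multiples of $N$ contribute $V_0\approx3.1\times10^{-4}$. In any other residue class the reciprocal denominators sum to at most $1+V_0$, by Poisson summation and positivity of the kernel. Hence
$$V\le V_0+(1+V_0)\,\mathrm{CV}^2,$$
where CV is the coefficient of variation of $a_n/w_n$. Scaling all feedback weights together has no effect on $V$. A 10% scatter in the ratios costs at most about 1% in decision time.

### 3.3 Analysis: The ratchet on weak evidence

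We finally prove Theorem 3. Rescale so that $\kappa=1$, and put $b=-\beta$ and $\mu=h/\sqrt T$. Constants here may depend on $\beta$, $\tau_E$ and $h$, but not on $R$. Couple the two stimuli by
$$I^\pm=I^0\pm\mu(1-e^{-t/\tau_I}),$$
and let $E^\pm$ be the responses.

Let $\Lambda=(2\operatorname{Var}(I^0)\log T)^{1/2}$ and $\rho=1/\log T$. The maximum of $I^0$ over a time $t\to\infty$ is asymptotic in probability to $(2\operatorname{Var}(I^0)\log t)^{1/2}$ (Leadbetter et al., 1983). Together with a union bound on increments, this shows that with probability tending to one:

- (a) $|I^0|\le1.05\Lambda$ on $[0,T]$.
- (b) $I^0$ rises above $0.8\Lambda$ and falls below $-0.8\Lambda$ within $[T-T^{2/3},T-1]$.
- (c) $I^0$ varies by at most $0.01\Lambda$ on every subinterval of $[-1,T]$ of length $\rho$.

We will construct an adapted perturbation $\xi$, with $\xi(0)=0$, having two properties. First, the response $\tilde E$ to $I^-+\xi$ satisfies $\tilde E(T)\ge E^+(T)$ whenever (a)–(c) hold. Second, its cost $\mathbb E\int_0^T(\xi+\tau_I\dot\xi)^2dt$ tends to zero.

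By Girsanov's theorem and Pinsker's inequality, the laws of $I^-+\xi$ and $I^-$ are then $o(1)$ apart in total variation. So $E^+(T)$ is at most $o(1)$ more likely than $E^-(T)$ to exceed, or to reach, any criterion. Since $E^+\ge E^-$ by monotonicity, the theorem follows.

*Case $R\le0.75\Lambda$: the ratchet forgets.* Let $\xi=T^{-2/5}$ on the final window $[T-T^{2/3},T]$, rising linearly from zero during the preceding unit of time. The cost is $O(T^{2/3-4/5})\to0$.

Put $\Delta=E^+-\tilde E$. The net drives $u=I^+-bE^+$ and $\tilde u=I^-+\xi-b\tilde E$ satisfy
$$\tilde u-u\ge\xi-2\mu+b\Delta.$$
Monotonicity of $f_R$ gives $\Delta\le2\mu/b$ at all times. In the window, whenever $\Delta\ge0$, we have $\tilde u-u\ge\frac12T^{-2/5}$. Checking the branches of $f_R$ then gives
$$-\tau_E\dot\Delta=f_R(\tilde u)-f_R(u)\ge\min\big(\tfrac12T^{-2/5},\,|f_R(u)|\big).$$

Suppose $\Delta(T)>0$. Then $\Delta>0$ throughout the window. Because $|bE^+|\le\max|I^+|$, (a) gives $|f_R(u)|\le3\Lambda$, and so
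$$-\dot\Delta\ge T^{-2/5}|\dot E^+|/(6\Lambda).$$
The total variation of $E^+$ in the window is therefore $O(\Lambda T^{-1/10})$, and $E^+$ is nearly constant there. By (b) and (c), $|u|\ge0.78\Lambda>R$ on some interval of length $\rho$. On that interval $E^+$ moves by at least $c\Lambda/\log T$, a contradiction.

*Case $R>0.75\Lambda$: the ratchet registers too little.* By (a), $|bE^+|$ cannot grow beyond $0.31\Lambda$. Hence $E^+$ is frozen whenever $|I^0|\le0.4\Lambda$, and would remain so if its input were changed by $O(\mu)$.

Let $\chi(t)$ be the fraction of $[t-\rho,t]$ on which $|I^0|>0.3\Lambda$, and take $\xi=\chi\,(I^+-I^-)$. By (c), $\chi=1$ whenever $|I^0|>0.4\Lambda$. Thus $E^+$ also solves (1) with input $I^-+\xi$, and uniqueness gives $\tilde E=E^+$. The cost is at most
$$C\mu^2T\rho^{-2}\,\mathbb P\big(|I^0(0)|>0.3\Lambda\big)\le CT^{-0.09}\log^2T\to0.\qquad∎$$

## 4 Discussion

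Tolerating a fixed amount of mistuning need not cost a fixed fraction of the evidence. The tradeoff studied by Cain et al. (2011) belongs to the ratchet: a small robustness limit leaves the leak in force, and a large one hides the signal. Theorem 3 does not contradict their finite-time simulations. It shows that the benefit does not extend to arbitrarily weak evidence. The rings avoid both failures because they compare two passages through the same imperfect components.

Several ingredients have precedents. Yano et al. (2017) built an electronic accumulator that cancels delay mismatch by storing a value between two pulses on one ring. Horikawa and Kitajima (2009a,b) analyzed exponentially long transients in rings like (3), including the effects of noise and parameter variation on their duration. The linear response of a wave to input was studied by Kilpatrick and Ermentrout (2012). Park et al. (2023) proposed oscillatory memory as a robust alternative to continuous attractors.

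Other approaches to fine tuning use derivative feedback (Lim and Goldman, 2013) or self-adjusting gain (Moreau and Sontag, 2003; McClain et al., 2026), or bound the drift on a perturbed attractor (Ságodi et al., 2024). These works concern the persistence of activity. To our knowledge, none guarantees nearly optimal decisions uniformly over a fixed range of all weights, thresholds and time constants as the decision time grows.

Some structure like our gate or sign symmetry is needed. In any network with additive input, shifting each threshold in proportion to its input weight exactly cancels a constant input offset. If such shifts are allowed, opposite weak stimuli can produce identical activity in two admissible networks. The gated ring avoids this through multiplicative input, and the symmetric ring by having no threshold offsets.

Our results have other limits. Absent synapses must stay absent, parameters are constant within a trial, and all noise enters through the input. The input gain is scaled to the intended horizon, although only within the tolerance $K$. We assume a simultaneous launch and a timing readout, and do not model a circuit for either. The lag resolution needed in Theorem 1 does not shrink with $T$, but it may be fine, and we have not optimized constants or fitted behavior.

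The mechanism suggests a signature to look for in recordings. In a symmetric ring, each unit is active between the passage of A and that of B, so its rate averaged over a lap is $(s_m+D)/P+o(1)$. When $\kappa\sqrt T$ is of order $N$, these averages ramp over a substantial range. Ramping activity could therefore reflect a changing duty cycle within a repeating sequence.
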